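\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\title{Escape of SGD from interpolating minima:\\ sharpness sets a threshold, cross-validation sets the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long mini-batch stochastic gradient descent (SGD) takes to leave a minimum of an overparameterized model.
The noise is that of the actual mini-batches, the learning rate $\eta$ and the batch size are fixed, and the only small parameter is the weight decay $\gamma$.
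Sharpness turns out to act as a threshold.
If some mini-batch has curvature above $2/\eta$, the mean exit time is generically at most polynomial in $1/\gamma$.
Below this threshold it is $\exp((V_0+o(1))/(\eta\gamma))$, and we identify $V_0$.
SGD escapes by failing to draw certain examples while weight decay erases what it learned from them, and $V_0$ is the least cost of such a schedule of deletions.
For a small neighborhood of the minimum, the leading term of $V_0$ does not depend on the size of the curvature.
It is inversely proportional to a cross-validation error of the tangent kernel.
We deduce a bound on the test error of minima that SGD leaves slowly, which is dimension-free for linear models.
At the same flat minima, the usual Gaussian model of SGD escapes in polynomial time, and SGD with reshuffling never escapes.
\end{abstract}

\noindent\textbf{Keywords:} Stochastic gradient descent $\cdot$ Overparameterization $\cdot$ Large deviations $\cdot$ Flat minima

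\section{Introduction}

A neural network with more parameters than training examples can fit its data in many ways, and only some of them generalize.
A popular account of why SGD finds the good ones has two steps: the noise of SGD drives it out of sharp minima, and flat minima generalize \citep{keskar,zhu,xie}.
Ibayashi and Imaizumi \citep{ii} approached the first step through large deviations.
They model the noise as Gaussian, with covariance close to the Hessian, and find an exit time that is exponential in the ratio of batch size to learning rate, with an exponent that decreases with sharpness.
Azizian et al.\ \citep{az1,az2} later developed the theory for non-Gaussian noise and general landscapes.

These results do not cover the models that motivate them.
They need a noise covariance of full rank, which is impossible when there are at least as many parameters as examples.
At a parameter that fits the data, the noise vanishes altogether.
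They also send the learning rate to zero.
Finally, they do not address the second step of the account, and sharpness alone does not determine generalization \citep{dinh}.

In this paper, we solve the exit problem at the exponential scale for overparameterized models trained with a small weight decay $\gamma$.
We keep the learning rate $\eta$ and the batch size $B$ fixed, and we do not approximate the noise.
The mechanism is different from diffusion over a barrier.
As long as an example keeps being drawn, it stays fitted.
If a set $I$ of examples is \emph{not} drawn for $t/(\eta\gamma)$ iterations, weight decay moves the parameter as though $I$ had been deleted from the data.
With $N$ examples in all, this has probability about $\exp(-tB|I|/(N\eta\gamma))$.
We prove that no other mechanism contributes to the exponent:
\[
\text{Theorem \ref{thm:fund} (informal):}\quad
\text{Mean exit time}\approx\exp\Big[\frac{1}{\eta\gamma}\times\text{least cost of a deletion schedule that escapes}\Big].
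\]
For a ball of small radius $\rho$, the least cost can be computed:
\[
\text{Theorem \ref{thm:main} (informal):}\quad
\text{Mean exit time}\
\begin{cases}
\ \le\ \gamma^{-C} & \text{if } \lambda_B>2/\eta,\\[1ex]
\ \approx\ \exp\Big[\dfrac{B}{N\eta\gamma}\,\min\limits_{I}\dfrac{|I|\,\rho}{\mathrm{CV}(I)}\Big] & \text{if } \lambda_B<2/\eta.
\end{cases}
\]
Here $\lambda_B$ is the largest curvature of a mini-batch loss.
The quantity $\mathrm{CV}(I)$ is the standardized error on $I$ of kernel regression fitted to the other examples, using the tangent kernel at the minimum.

So SGD does leave sharp minima exponentially faster than flat ones.
Among flat minima, however, the exponent is set by a cross-validation error.
This connects escape to generalization without passing through sharpness (Theorem \ref{thm:gen}).
We also answer, for interpolating minima, the question left open in \citep[Section 7]{ii} of whether the Gaussian model is quantitatively valid for exit times.
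It is not: it turns an exponential exit time into a polynomial one (Theorem \ref{thm:other}).

Section \ref{sec:form} sets up the problem, and Section \ref{sec:ld} develops the large deviation theory.
Section \ref{sec:exit} computes the exit time, and Section \ref{sec:gen} treats generalization.
Sections \ref{sec:comp} and \ref{sec:rel} discuss earlier work.
The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\textbf{Notations}:
We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\ball(x,\rho)$ for an open ball.
A subset used as an index selects entries of a vector or rows of a matrix, and two subsets select a block.
Constants $C$ may depend on the model, on $N,B,\eta$, and on the compact set under discussion.
They never depend on $\gamma$ or on the batches drawn.

\subsection{SGD with Weight Decay}

The loss of example $i\in[N]$ is $\frac12r_i(\theta)^2$, where $r_i\in C^3(\R^d)$.
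The training loss is $L=\frac1{2N}\sum_ir_i^2$.
The main case is $r_i(\theta)=f(\theta,x_i)-y_i$ for a network $f$.
Any smooth convex loss of a scalar output with a nondegenerate minimum, such as the logistic loss with smoothed labels, also has this form up to an additive constant.
Let $J(\theta)\in\R^{N\times d}$ be the Jacobian of $r=(r_1,\dots,r_N)$, and let $G=JJ^\top$ be the tangent kernel.

Fix $\eta>0$ and $1\le B<N$.
A \emph{batch} is a subset of $[N]$ of size $B$, and a \emph{word} is a sequence of batches.
SGD with weight decay $\gamma$ is
\begin{equation}\label{eq:sgd}
\theta_{k+1}=F_{\cB_k}(\theta_k)-\eps\theta_k,\qquad
F_{\cB}(\theta):=\theta-\frac\eta B\,J_\cB(\theta)^\top r_\cB(\theta),\qquad \eps:=\eta\gamma,
\end{equation}
where the batches $\cB_k$ are independent and uniform.
All limits are taken as $\eps\to0$.

\subsection{Mean Exit Time}

\begin{definition}[Exit time]
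For a bounded open set $D$, let $\tau:=\min\{k:\theta_k\notin D\}$.
The mean exit time is $\E[\tau]$.
\end{definition}

Up to the unit of time, the escape efficiency of \citep{ii} is $1/\E[\tau]$.

\subsection{Setting and Basic Assumptions}

\begin{definition}[Sharpness at batch size $B$]
$\lambda_B(\theta):=\max_\cB\|J_\cB(\theta)\|^2/B$.
\end{definition}

Where $r(\theta)=0$, this is the largest Hessian eigenvalue among all mini-batch losses.
It is then at least $\lambda_{\max}(\nabla^2L)$ and at least $\operatorname{Tr}(\nabla^2L)/B$.
We work in an open set $U\subset\R^d$ with the following properties.

\begin{assumption}[Overparameterization]\label{a:rank}
$J(\theta)$ has rank $N$ on $U$.
\end{assumption}
\begin{assumption}[Flatness]\label{a:flat}
$\lambda_B(\theta)<2/\eta$ on $U$.
\end{assumption}
\begin{assumption}[SGD comes to rest without weight decay]\label{a:rest}
For each compact $K\subset U$, the length $\sum_k\|x_{k+1}-x_k\|$ is bounded over all finite sequences $x_{k+1}=F_{\cB_k}(x_k)$ contained in $K$.
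\end{assumption}

Assumption \ref{a:rest} is a restriction only for nonlinear models away from zero loss.
It follows from the other two for linear models, and also in a neighborhood of any compact subset of $U$ on which $r=0$ (Remark \ref{rem:rest}).

For $A\subset[N]$, let $Z_A:=\{\theta\in U:r_A(\theta)=0\}$ be the manifold of parameters that fit the examples in $A$.
Let $P_A(\theta)$ be the orthogonal projection onto $\ker J_A(\theta)$.
The \emph{$A$-flow} is the gradient flow of $\frac12\|\theta\|^2$ on $Z_A$:
\begin{equation}\label{eq:flow}
\dot\theta=-P_A(\theta)\,\theta,\qquad\theta\in Z_A .
\end{equation}
We write $Z:=Z_{[N]}$ and call the $[N]$-flow the \emph{full flow}.
A \emph{critical point} means a rest point of the full flow.
A \emph{minimum} means a nondegenerate local minimizer $\theta^*\ne0$ of $\|\theta\|^2$ on $Z$.
By the implicit function theorem, each minimum lies within $O(\gamma)$ of a local minimizer of $L+\frac\gamma2\|\theta\|^2$.

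\begin{assumption}[One well]\label{a:well}
$D$ is bounded and open, $\overline D\subset U$, and $D$ contains a minimum $\theta^*$.
There is no other critical point in $\overline D$.
\end{assumption}

The set $D$ need not be small or invariant.
If it is obtained from a larger set by removing small closed balls around the other critical points, then $\tau$ includes transitions to other wells.

\section{Large Deviation Theory for SGD}\label{sec:ld}

A batch avoids $k$ given examples with probability $e^{-c_k}$, where
\begin{equation}\label{eq:price}
c_k:=\ln\frac{\binom NB}{\binom{N-k}B}\qquad(0\le k\le N-B),\qquad\qquad
\frac{kB}N\le c_k\le\frac{kB}{N-k-B+1}.
\end{equation}
These numbers take the place of the action functional of a diffusion.

\begin{definition}[Plan]\label{def:plan}
A \emph{move} is one of the following.
\begin{itemize}
\item A \emph{step} goes from a point $x$ to $F_\cB(x)$, for any batch $\cB$. Its duration and its cost are zero.
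\item A \emph{flow} follows the $A$-flow for a duration $t>0$, where $|A|\ge B$. Its cost is $t\,c_{N-|A|}$.
\end{itemize}
A \emph{plan} from $x$ to $x'$ is a finite sequence of moves.
Its cost and duration are the sums over its moves.
Its \emph{gap} is the sum of the distances from $x$ to the start of the first move, from the end of each move to the start of the next, and from the end of the last move to $x'$.
The empty plan has gap $\|x-x'\|$.
A plan lies \emph{in $K$} if $K$ contains its flows and the starting points of its steps.
\end{definition}

Steps are free because any fixed word has a probability that does not depend on $\eps$.
Small gaps are allowed because finitely many steps can only bring the parameter close to $Z_A$.
For $B=1$, the cost is the time integral of minus the logarithm of the fraction of examples kept.

The next two lemmas hold under Assumptions \ref{a:rank}--\ref{a:rest}.
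The first says that SGD can follow any plan, with a probability given by its cost.
The second says that every run of SGD follows some plan, and is unlikely to follow only costly ones.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $K\subset U$ be compact and contain no critical point other than a minimum $\theta^*$.
For all $s,\beta>0$ there is $\zeta>0$ with the following property.
For each plan in $K$ from $x$ to $x'$ with cost at most $s$ and gap at most $\zeta$, there are integers $n_\eps=O(1/\eps)$ such that
\[
\inf_{\|\theta_0-x\|\le\zeta}\Pb_{\theta_0}\big(\|\theta_{n_\eps}-x'\|\le\beta\big)\ \ge\ e^{-(s+o(1))/\eps}.
\]
\end{lemma}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $K\subset U$ be compact and $T,\zeta>0$.
There is $C$ such that the following holds for all small $\eps$ and all $\theta_0\in K$, $n\le T/\eps$ and $s\ge0$, outside an event of probability at most $\eps^{-C}e^{-s/\eps}$.
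If $\theta_0,\dots,\theta_{n-1}\in K$, then there is a plan from $\theta_0$ to $\theta_n$, in the closed $\zeta$-neighborhood of $K$, with cost at most $s$, gap at most $\zeta$ and duration at least $\eps n-1$.
\end{lemma}

Both rest on a deterministic fact: whatever the batches, $n$ iterations in a compact subset of $U$ travel a total length $O(1+\eps n)$ (Lemma \ref{lem:length}).
Consequently an example can be drawn only boundedly often, per $1/\eps$ iterations, while it is visibly misfitted.

\begin{definition}[Quasi-potential]
For $E\subset\R^d$,
\[
V(E):=\lim_{\zeta\downarrow0}\ \inf\{\text{cost of a plan from $\theta^*$ to a point of $E$ with gap at most }\zeta\}\in[0,\infty].
\]
With $D^\beta$ the open $\beta$-neighborhood of $D$, put $V_0:=V(\R^d\setminus D)$ and $V_0^+:=\inf_{\beta>0}V(\R^d\setminus D^\beta)$.
\end{definition}

\begin{theorem}[Fundamental Theorem]\label{thm:fund}
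Suppose Assumptions \ref{a:rank}--\ref{a:well} hold, and start SGD \eqref{eq:sgd} at $\theta^*$.
\begin{enumerate}
\item[(i)] We have
\[
V_0\ \le\ \liminf_{\eps\to0}\eps\ln\E[\tau]\ \le\ \limsup_{\eps\to0}\eps\ln\E[\tau]\ \le\ V_0^+ .
\]
Moreover, $\Pb(s\le\eps\ln\tau\le s')\to1$ whenever $s<V_0$ and $s'>V_0^+$.
\item[(ii)] If $E$ is a Borel set with $V(E)>V_0^+$, then $\Pb(\theta_\tau\in E)\to0$.
\item[(iii)] Let $(D_a)$ be a family of domains satisfying Assumption \ref{a:well}, indexed by an interval, with $\overline{D_a}\subset D_b$ for $a<b$.
For all but countably many $a$, we have $V_0=V_0^+$, and hence $\lim\eps\ln\E[\tau]=V_0$.
\end{enumerate}
\end{theorem}

The two lemmas and the theorem are proved in Appendix \ref{app:ld}.

\begin{remark}[A plan between two wells]
Let $\theta=(p,q,w)$, $r_1=p$, $r_2=q+w^3-1$ and $B=1$.
On a fixed ball and for small $\eta$, each step contracts its own residual by a fixed factor and leaves the other unchanged.
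So Assumptions \ref{a:rank}--\ref{a:rest} hold there.
The minima have $w=0$ and $w\approx0.85$.
Starting from the second, the $\{1\}$-flow shrinks $\theta$ toward the origin.
From near the origin, steps on example $2$ lead close to the first minimum $(0,1,0)$.
The transition therefore has finite cost.
\end{remark}

\section{Mean Exit Time Analysis}\label{sec:exit}

In this section $\theta^*$ is a minimum at which $J$ has rank $N$, and $D=\ball(\theta^*,\rho)$.
The matrices $J$, $G$ and $P_A$ are evaluated at $\theta^*$.
If $\lambda_B(\theta^*)<2/\eta$, then all four assumptions hold for small $\rho$, with $U$ a small ball.

\subsection{Computation of the Quasi-potential}

\begin{definition}[Cross-validation index]
For $I\subset[N]$ with complement $A$, let $\mathrm{CV}(I):=\|P_A\theta^*\|$.
Define
\[
\chi:=\max_{1\le|I|\le N-B}\frac{\mathrm{CV}(I)}{c_{|I|}}.
\]
\end{definition}

To explain the name, put $b:=J\theta^*$.
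If $f$ is homogeneous of degree $p$ in $\theta$, Euler's identity shows that $b$ is $p$ times the label vector.
Fit $b_A$ by interpolation with the kernel $G$, and predict $b_I$.
The error and the predictive covariance are
\[
e_I:=b_I-G_{IA}G_{AA}^{-1}b_A,\qquad \Sigma_I:=G_{II}-G_{IA}G_{AA}^{-1}G_{AI}.
\]

\begin{lemma}\label{lem:cv}
$\mathrm{CV}(I)^2=e_I^\top\Sigma_I^{-1}e_I$, and $\chi>0$.
\end{lemma}
\begin{proof}
Since $\theta^*$ is critical, $\theta^*=J^\top\alpha$ for some $\alpha$, and $\alpha\neq0$.
Hence $P_A\theta^*=P_AJ_I^\top\alpha_I$.
Also $J_IP_AJ_I^\top=\Sigma_I$, which is positive definite, and $e_I=J_IP_A\theta^*=\Sigma_I\alpha_I$.
Thus $\mathrm{CV}(I)^2=\alpha_I^\top\Sigma_I\alpha_I=e_I^\top\Sigma_I^{-1}e_I$.
This is positive for $I=\{i\}$ with $\alpha_i\ne0$.
\end{proof}

\begin{lemma}\label{lem:small}
If $\lambda_B(\theta^*)<2/\eta$, then $V_0=\rho/\chi+O(\rho^2)$ as $\rho\to0$.
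\end{lemma}

The proof is in Appendix \ref{app:small}.
It shows that, to leading order, the best plan withholds one fixed set of examples until the exit.

\subsection{Main Results}

We call $G$ \emph{irreducible} if the graph on $[N]$ with an edge wherever $G_{ij}\ne0$ is connected.

\begin{theorem}[Mean Exit Time of SGD]\label{thm:main}
Start SGD \eqref{eq:sgd} at $\theta^*$.
There are $C,\rho_0>0$ such that the following holds for $0<\rho\le\rho_0$.
\begin{enumerate}
\item[(i)] If $\lambda_B(\theta^*)<2/\eta$, then
\[
\frac\rho\chi-C\rho^2\ \le\ \liminf_{\gamma\to0}\eta\gamma\ln\E[\tau]\ \le\ \limsup_{\gamma\to0}\eta\gamma\ln\E[\tau]\ \le\ \frac\rho\chi+C\rho^2 .
\]
The limit exists for all but countably many $\rho$.
\item[(ii)] If $\lambda_B(\theta^*)>2/\eta$ and $G$ is irreducible, then $\E[\tau]\le\gamma^{-C}$ for all small $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{lem:small}, applied to the radii $\rho$ and $\rho+\beta$, estimates both $V_0$ and $V_0^+$.
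Part (i) then follows from Theorem \ref{thm:fund}.
Part (ii) is proved in Appendix \ref{app:poly}.
\end{proof}

Multiplying each $r_i$ by its own positive constant changes neither $Z_A$ nor $P_A$, and so it does not change $\chi$.
We can therefore move the sharpness of a minimum through the whole interval $(0,2/\eta)$ without changing the leading exponent $\rho/\chi$.

We next compare \eqref{eq:sgd} with two common variants.
\emph{Gaussian SGD} replaces the mini-batch gradient by a Gaussian vector with the same mean and covariance at each $\theta$, as in \citep[Eq.~(2)]{ii}.
\emph{Reshuffled SGD}, for $B$ dividing $N$, runs through a partition of $[N]$ into batches in each epoch.
Both keep the term $-\eps\theta_k$.

\begin{theorem}[Gaussian and Reshuffled SGD]\label{thm:other}
Suppose $\lambda_B(\theta^*)<2/\eta$, let $\rho$ be small, and start at $\theta^*$.
For all small $\gamma$:
\begin{enumerate}
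\item[(i)] Gaussian SGD has $\E[\tau]\le\gamma^{-C}$;
\item[(ii)] reshuffled SGD has $\tau=\infty$, whatever the partitions.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:poly}.
The Gaussian model fails because it can give an example a negative or a very large weight.
It can then double the residuals in one step with a fixed positive probability.
Below the threshold, no sequence of true batches amplifies small residuals by more than a bounded factor.

\section{From Slow Escape to Generalization}\label{sec:gen}

A large $V_0$ means that deleting many examples does not quickly move the parameter.
The deleted examples can then serve as a held-out set.

Let $(x_i,y_i)$ be independent copies of $(x,y)$, and let $r_i=f(\theta,x_i)-y_i$.
Fix $\rho,t,R>0$ and $1\le k\le N-B$, and put $A:=[N-k]$.
Suppose that $f(\cdot,x)$ is $\Lambda$-Lipschitz on $\{\|\theta\|\le R+2\rho\}$ for every $x$.
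Call $\theta$ \emph{slow} if $\|\theta\|\le R$, $r_A(\theta)=0$, and the $A$-flow from $\theta$ stays within distance $\rho$ of $\theta$ up to time $t$, with $J_A$ of full rank along the way.
This notion involves only the examples in $A$.
Cover the slow points by $\mathcal N$ closed balls of radius $2\rho$, chosen measurably from those examples.

\begin{theorem}[Generalization]\label{thm:gen}
With probability at least $1-\delta$ over the data, the following holds simultaneously for all minima $\theta^*$ with $\|\theta^*\|\le R$ for which $D=\ball(\theta^*,\rho)$ satisfies Assumptions \ref{a:rank}--\ref{a:well}.
If $V_0>t\,c_k$, then
\[
\Pb_{(x,y)}\big(|f(\theta^*,x)-y|>4\Lambda\rho\big)\le\frac{\ln(\mathcal N/\delta)}k .
\]
For a linear model and $t=\ln2$, one can take $\mathcal N=1$ in any dimension.
\end{theorem}
\begin{proof}
If the $A$-flow from $\theta^*$ left $D$ by time $t$, it would be a plan of gap zero and cost at most $tc_k$.
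So $\theta^*$ is slow, and it lies within $2\rho$ of a center $z$ of the cover.
Since $\theta^*$ fits all examples, $|r_i(z)|\le2\Lambda\rho$ for each $i\notin A$.

Condition on the examples in $A$, and put $p:=\ln(\mathcal N/\delta)/k$.
A center with $\Pb(|f(z,x)-y|>2\Lambda\rho)>p$ satisfies those $k$ inequalities with probability at most $e^{-pk}=\delta/\mathcal N$.
A union bound over the centers, and the Lipschitz bound from $z$ to $\theta^*$, give the claim.

For a linear model, the $A$-flow is $\dot\theta=\theta_A-\theta$, where $\theta_A$ is the least-norm point with $r_A=0$.
A slow point satisfies $(1-e^{-t})\|\theta-\theta_A\|\le\rho$.
For $t=\ln2$, one ball around $\theta_A$ suffices.
\end{proof}

For linear models, fix $v\in[2B/N,B/2]$ and suppose $B\le N/4$.
By \eqref{eq:price}, the choice $k=\lfloor Nv/(2B)\rfloor$ shows that $V_0>v$ certifies an error probability of at most $4B\ln(1/\delta)/(Nv)$.
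The bound is inversely proportional to the escape exponent.

Conversely, stability under deletion forces slow escape in linear models.
Suppose that $\|\theta_A-\theta^*\|\le\rho/2$ for every $A$ that omits fewer than $k$ examples.
Steps do not increase $\|\theta-\theta^*\|$.
An $A$-flow increases it at rate at most $\|\theta_A-\theta^*\|-\|\theta-\theta^*\|$, and $\|\theta_A-\theta^*\|\le\|\theta^*\|$.
Hence $V_0\ge c_k\rho/(2\|\theta^*\|)$.

For nonlinear models, $\mathcal N$ counts nearly stationary interpolators.
It may be large, and we do not bound it.
It accounts for the fact that the choice of the well depends on all the examples.

\section{Comparison with Existing Escape Analyses}\label{sec:comp}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Study & Noise & Small parameter & Exit time (order)\\
\midrule
Xie et al.\ \citep{xie} & Gaussian, Hessian covariance & $\eta/B$ & $\exp(\frac B\eta\Delta L\,\bar\lambda^{-1})$\\[.5ex]
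Ibayashi and Imaizumi \citep{ii} & Gaussian, Hessian covariance & $\eta$ & $\exp(\frac B\eta\Delta L\,\lambda_{\max}^{-1/2})$\\[.5ex]
Mori et al.\ \citep{mori} & Gaussian, variance $\propto$ loss & $\eta/B$ & power of a loss ratio\\[.5ex]
Azizian et al.\ \citep{az2} & general, full rank & $\eta$ & $\exp(\text{energy}/\eta)$\\[.5ex]
This paper & mini-batch, $d\ge N$ & $\gamma$ & $\exp(V_0/(\eta\gamma))$\\
\bottomrule
\end{tabular}
\caption{Exit times as stated in each study. Here $\Delta L$ is a loss barrier and $\bar\lambda$ an effective curvature.}
\end{table}

\paragraph{Comparison on exit time}
The strongest general results we know at the exponential scale are those of \citep{az1,az2}.
They treat many wells at once, whereas we treat the exit from one well.
They require a positive definite noise covariance \citep[Assumption 2(a)]{az2}.
The mini-batch covariance has rank at most $N-1$, so this excludes every model that satisfies our Assumption \ref{a:rank}.
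To our knowledge, Theorem \ref{thm:fund} is the first exact exit exponent for such models at a fixed learning rate.

\paragraph{Effect of sharpness}
In \citep{xie,ii}, the exponent varies continuously with sharpness because the covariance is assumed to be close to the Hessian.\footnote{Definition 4 of \citep{ii} weights the action by the inverse square root of the covariance. The Freidlin--Wentzell action of their diffusion uses the inverse itself, which changes $\lambda_{\max}^{-1/2}$ to $\lambda_{\max}^{-1}$ for a sublevel set of a quadratic loss.}
Near an interpolating minimum that assumption fails, since the Hessian is of order one and the covariance tends to zero.
What survives is the threshold in Theorem \ref{thm:main}.

\paragraph{Gaussian approximation}
Diffusion models are known to misdescribe the long-run behavior of SGD in some landscapes \citep{shirokoff}.
Theorems \ref{thm:main} and \ref{thm:other} show that the Gaussian model fails at \emph{every} flat minimum of our setting, for every $B<N$.

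\section{Related Work}\label{sec:rel}

\paragraph{Stability of interpolating minima}
Without weight decay, the stability of such minima has been studied through second moments \citep{wu} and Lyapunov exponents \citep{chemnitz}.
Our threshold is more stringent, because it separates polynomial from exponential lifetimes.
Theorem \ref{thm:main}(ii) uses Kesten's mechanism of rare expanding products \citep{kesten}, which was brought to SGD in \citep{gurb}.

\paragraph{Weight decay}
For gradient flow, Boursier et al.\ \citep{boursier} showed that a small weight decay produces the full flow \eqref{eq:flow}.
Berthier \citep{berthier} formally studies a similar perturbative limit of gradient descent at a fixed learning rate.
The closest idea to ours is due to Wang and Jacot \citep{wangjacot}.
For deep linear networks, they use long runs that sample only part of the data to show that SGD can jump to a lower rank with positive probability.
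We show that such runs determine the exact exponent, for general architectures.

\paragraph{Tools and generalization}
The passage from finite-time estimates to exit times follows the scheme of Freidlin and Wentzell \citep{fw}.
Lemma \ref{lem:norm} is a known type of result on products of paracontractions \citep{veb}, and we include its proof.
The relation between stability under deletion and generalization is classical \citep{bousquet}, and the proof of Theorem \ref{thm:gen} is a hold-out argument.
What is new there is that the escape exponent supplies the stability.

\section{Conclusion}

For overparameterized models with small weight decay, sharpness decides whether SGD leaves a minimum in polynomial or exponential time.
In the exponential case, the exponent is the cost of withholding examples, and locally it is given by a cross-validation error.
The results are asymptotic in $\gamma$ with $N$ and $d$ fixed, and they need smooth models with nondegenerate minima.
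The long-run distribution over several wells, and the joint limit with $N\to\infty$, remain open.

\appendix

\section{Deterministic Estimates}\label{app:det}

In this appendix Assumptions \ref{a:rank}--\ref{a:rest} hold, $K\subset U$ is compact, and words are arbitrary.
A word is \emph{in $A$} if all its batches are subsets of $A$.
By Assumption \ref{a:rank},
\begin{equation}\label{eq:stepsize}
C^{-1}\|r_\cB(x)\|\le\|F_\cB(x)-x\|\le C\|r_\cB(x)\|\qquad(x\in K).
\end{equation}

\begin{lemma}[Stability of one step]\label{lem:stab}
If $x,x'\in K$ and $\|x-x'\|$ is below a positive constant depending on $K$, then
\[
\|F_\cB(x)-F_\cB(x')\|\le\big(1+C\|r_\cB(x)\|+C\|r_\cB(x')\|\big)\|x-x'\|.
\]
\end{lemma}
\begin{proof}
The segment from $x'$ to $x$ lies in $U$.
Let $\bar J$ be the average of $J_\cB$ over it, so that $r_\cB(x)-r_\cB(x')=\bar J(x-x')$.
Replacing $J_\cB(x)$ and $J_\cB(x')$ by $\bar J$ gives
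\[
F_\cB(x)-F_\cB(x')=\big(\mathrm{Id}-\tfrac\eta B\bar J^\top\bar J\big)(x-x')+O\big((\|r_\cB(x)\|+\|r_\cB(x')\|)\,\|x-x'\|\big).
\]
By Assumption \ref{a:flat}, $\frac\eta B\|\bar J\|^2\le2$, so the matrix has norm at most one.
\end{proof}

\begin{lemma}[An adapted norm]\label{lem:norm}
Fix $z\in U$ and $A\subset[N]$, and let $G=G(z)$.
There is a norm $\|\cdot\|_*$ on $\R^A$ such that
\[
\big\|u-\tfrac\eta BG_{A\cB}u_\cB\big\|_*\le\|u\|_*-\|u_\cB\|\qquad\text{for all $u\in\R^A$ and all batches }\cB\subset A.
\]
\end{lemma}
\begin{proof}
Let $J=J(z)$, and consider $y_{k+1}=y_k-\frac\eta BJ_{\cB_k}^\top J_{\cB_k}y_k$.
Assumption \ref{a:flat} gives $\kappa>0$ with
\begin{equation}\label{eq:decr}
\|y_{k+1}\|^2\le\|y_k\|^2-\kappa\|J_{\cB_k}y_k\|^2 .
\end{equation}
Let $Q_A$ be the orthogonal projection onto the row space of $J_A$.
A word in $A$ leaves $y_k-Q_Ay_k$ unchanged, and $Q_Ay_k$ obeys the same recursion.
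We show by induction on $|A|$ that every word in $A$ satisfies
\begin{equation}\label{eq:linlen}
\sum_k\|J_{\cB_k}y_k\|\le C\|Q_Ay_0\|.
\end{equation}
For $|A|<B$ there is nothing to prove.
Otherwise we may assume $y_0=Q_Ay_0$.
Cut the word into successive \emph{rounds}, each ending as soon as its batches cover $A$, and an incomplete remainder.
A round without its last batch is a word in a proper subset of $A$, and so is the remainder.
By induction, a round or remainder that starts at $y$ contributes at most $C\|y\|$ to the sum.
It remains to show that each round contracts $\|y\|$ by a fixed factor.

Let $m$ be the largest value of $\|J_{\cB_k}y_k\|$ in the round.
Let $A_k$ be the union of its batches before time $k$.
Then $y_k-y$ lies in the range of $Q_{A_k}$, and $\|Q_{A_k}y_k\|\le\|Q_{A_k}y\|$.
Hence $\|y_k-y\|\le2\|Q_{A_k}y\|\le C\|J_{A_k}y\|$, and
\[
\|J_{A_{k+1}}y\|\le\|J_{A_k}y\|+\|J_{\cB_k}y\|\le C\big(\|J_{A_k}y\|+m\big).
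\]
The set $A_k$ starts empty and changes at most $N$ times.
Therefore $\|y\|\le C\|J_Ay\|\le Cm$, and \eqref{eq:decr} gives the contraction.
This proves \eqref{eq:linlen}.

For $u=J_Ay_0$ with $y_0=Q_Ay_0$, define $\|u\|_*:=\|y_0\|+\sup\sum_k\|J_{\cB_k}y_k\|$, the supremum being over words in $A$.
This is a norm.
Restricting the supremum to words that begin with $\cB$ gives the stated inequality.
\end{proof}

\begin{lemma}[Finite length]\label{lem:length}
Let $x_{k+1}=F_{\cB_k}(x_k)+\xi_k$ for $0\le k<n$, where $x_0,\dots,x_{n-1}\in K$ and the word is in $A$.
Then
\[
\sum_{k<n}\|r_{\cB_k}(x_k)\|+\sum_{k<n}\|x_{k+1}-x_k\|\le C\sigma,\qquad\sigma:=\|r_A(x_0)\|+\sum_{k<n}\|\xi_k\|.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:stepsize}, it suffices to bound the first sum, which we call $S$.

\emph{Step 1: there is $\delta_0>0$ such that the claim holds when $\sigma\le\delta_0$.}
Fix $z\in Z_A\cap K$ and take the norm of Lemma \ref{lem:norm}.
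For $x\in\ball(z,2a)$, $\cB\subset A$ and $\|\xi\|\le1$,
\[
r_A(F_\cB(x)+\xi)=r_A(x)-\tfrac\eta BG_{A\cB}(z)\,r_\cB(x)+O\big(a\|r_\cB(x)\|+\|\xi\|\big).
\]
So, for a small radius $a=a_z$,
\[
\|r_A(F_\cB(x)+\xi)\|_*\le\|r_A(x)\|_*-\tfrac12\|r_\cB(x)\|+C\|\xi\|.
\]
Summing gives the claimed bound up to the first exit from $\ball(z,2a)$.
If $x_0\in\ball(z,a)$ and $\sigma$ is small, this bound rules out the exit.
Finitely many balls $\ball(z,a_z)$ cover $\{x\in K:\|r_A(x)\|\le\delta_0\}$ when $\delta_0$ is small.
There are finitely many sets $A$, so Step 1 is proved.

\emph{Step 2: reduction.}
It suffices to find $\delta_1>0$ such that $S\le C$ whenever $\sum_{k<n-1}\|\xi_k\|\le\delta_1$.
Indeed, any sequence can be cut into at most $1+\sum\|\xi_k\|/\delta_1$ pieces of this kind.
This gives $S\le C(1+\sigma)$, which is enough when $\sigma>\delta_0$.

\emph{Step 3: comparison with an unperturbed orbit.}
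Let $K'\subset U$ be a compact neighborhood of $K$.
By Assumption \ref{a:rest}, \eqref{eq:stepsize} and Lemma \ref{lem:stab}, two nearby unperturbed orbits in $K'$ with the same word separate by at most a constant factor $C_1$.
For $k\ge j$, let $x^j_k$ be the unperturbed orbit started from $x_j$ at time $j$.
Note that $x^{j+1}_{j+1}-x^j_{j+1}=\xi_j$.

For small $\delta_1$, induction on $k<n$ gives
\[
\|x^{j+1}_k-x^j_k\|\le C_1\|\xi_j\|,\qquad\|x_k-x_k^j\|\le C_1\delta_1\qquad(j<k).
\]
The second bound at earlier times keeps all these orbits close together and in $K'$.
That gives the first bound at time $k$, and summing over $j$ gives the second.

The orbit $x^0$ has bounded length.
Hence, if $\delta_2\ge4C_1\delta_1$, the times $0,\dots,n-1$ split into at most $1+C/\delta_2$ intervals, on each of which $(x_k)$ has diameter at most $\delta_2$.

\emph{Step 4: one interval.}
Let $[j,l]$ be such an interval, and let $A'$ be the union of $\cB_j,\dots,\cB_{l-1}$.
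By \eqref{eq:stepsize}, $\|r_{\cB_k}(x_k)\|\le C(\delta_1+\delta_2)$ for $j\le k<l$.
Hence $\|r_{A'}(x_j)\|\le C(\delta_1+\delta_2)$.
Choose $\delta_2$, and then $\delta_1$, so small that Step 1 applies with $A'$.
Each interval, including its last term, then contributes at most $C$ to $S$.
\end{proof}

\begin{remark}\label{rem:rest}
Lemma \ref{lem:norm} and Step 1 do not use Assumption \ref{a:rest}.
Estimate \eqref{eq:linlen} proves that assumption for linear models.
Step 1, with $A=[N]$ and $\xi_k=0$, proves it on a neighborhood of any compact subset of $Z$.
\end{remark}

SGD is the case $\xi_k=-\eps\theta_k$ of Lemma \ref{lem:length}.
Let $\Phi^A_t$ denote the $A$-flow.

\begin{lemma}[Small residuals imply flow]\label{lem:flow}
Fix $T>0$, and let $\eps\le\delta$ with $\delta$ small in terms of $K$ and $T$.
Run SGD for $n\le T/\eps$ iterations with a word in $A$.
Suppose that $\theta_k\in K$ and $\|r_A(\theta_k)\|\le\delta$ for $k<n$.
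Then some $z_0\in Z_A$ satisfies $\|\theta_k-\Phi^A_{\eps k}(z_0)\|\le C_T\delta$ for all $k\le n$.
\end{lemma}
\begin{proof}
Let $\pi$ be the nearest-point projection onto $Z_A$, which is $C^2$ near $Z_A\cap K$, and let $z_k=\pi(\theta_k)$.
Then $\|z_k-\theta_k\|\le C\delta$ and $D\pi(\theta_k)=P_A(z_k)+O(\delta)$.
Also $P_A(z_k)J_{\cB_k}(\theta_k)^\top=O(\delta)$.
Taylor's formula gives
\[
z_{k+1}=z_k-\eps P_A(z_k)z_k+O\big(\delta\,(\|r_{\cB_k}(\theta_k)\|+\eps)\big).
\]
By Lemma \ref{lem:length}, the errors sum to at most $C_T\delta$.
The vector field is locally Lipschitz on $U$, so the discrete Gronwall inequality gives the claim.
The same bound keeps the flow in a compact subset of $U$.
\end{proof}

Let $M:=\lceil\eps^{-1/3}\rceil$, with $\eps$ so small that $M\ge2N$.
The \emph{windows} are the index sets $\{jM,\dots,jM+2N-1\}$, $j\ge0$.
A word is \emph{$A$-regular} if it is in $A$ and the batches of each of its complete windows cover $A$.

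\begin{lemma}[Regular words keep residuals small]\label{lem:reg}
Run SGD with an $A$-regular word, and suppose $\theta_0,\dots,\theta_k\in K$.
If $k\ge M^2$ or $\theta_0\in Z_A$, then $\|r_A(\theta_k)\|\le C\eps^{1/3}$.
\end{lemma}
\begin{proof}
If $k<M^2$ and $\theta_0\in Z_A$, Lemma \ref{lem:length} bounds the distance traveled by $C\eps M^2$.
Now let $k\ge M^2$.
The sum of $\|r_{\cB_l}(\theta_l)\|$ over the preceding $M^2$ iterations is at most $C$.
These iterations contain at least $M-2$ complete windows, so over one of them the sum is at most $C/M$.
That window covers $A$, and the parameter moves by at most $C/M$ during it.
Hence $\|r_A\|\le C/M$ at its start.
By Lemma \ref{lem:length}, the distance traveled from then until time $k$ is at most $C(1/M+\eps M^2)$.
\end{proof}

Finally, we record two facts about a minimum $\theta^*$.
Let $v(x)=-P_{[N]}(x)x$.
On the tangent space of $Z$ at $\theta^*$, the quadratic form of $Dv(\theta^*)$ is minus the Hessian of $\frac12\|\cdot\|^2$ on $Z$, so it is negative definite.
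Chords of $Z$ near $\theta^*$ are nearly tangent.
Hence there are $\rho_1,\kappa>0$ with
\begin{equation}\label{eq:mono}
\langle z-z',v(z)-v(z')\rangle\le-\kappa\|z-z'\|^2\qquad\text{for }z,z'\in Z\cap\ball(\theta^*,2\rho_1).
\end{equation}

The full flows of a plan cut the rest of it into \emph{excursions}, each of which consists of gaps, steps and flows with $A\neq[N]$.
Write $t_j$ and $\zeta_j$ for the duration and the gap of the $j$-th excursion.

\begin{lemma}[Plans of bounded cost]\label{lem:plans}
Suppose $K$ contains no critical point other than $\theta^*$.
Consider a plan in $K$ with cost at most $s$ and gap at most $1$.
\begin{enumerate}
\item[(a)] $\sum_jt_j\le s/c_1$.
\item[(b)] If the $j$-th excursion starts on $Z$, then its length, and the sum of $\|r_\cB\|$ at the starting points of its steps, are at most $C(t_j+\zeta_j)$.
\item[(c)] For each $a>0$, the full flows spend a total time at most $C_a(1+s)$ outside $\ball(\theta^*,a)$.
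\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $c_k\ge c_1$ for $k\ge1$.
For (b), apply Lemma \ref{lem:length} to the starting points of the steps, treating the flows and gaps between them as perturbations.
For (c), the function $\frac12\|\theta\|^2$ is bounded on $K$ and does not increase along full flows.
Outside the ball it decreases at a rate bounded below.
By (a) and (b), the excursions between full flows increase it by at most $C(1+s)$ in total.
\end{proof}

\section{Proof of Theorem \ref{thm:fund}}\label{app:ld}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
We may assume that $\beta<\rho_1/2$.
We may also assume that the closed $2\beta$-neighborhood $K'$ of $K$ lies in $U$, and that Lemma \ref{lem:stab} applies to points of $K'$ at distance at most $\beta$.

Fix the plan.
Form a word by taking the batch of each step and, for each $A$-flow of duration $t$, any $A$-regular word of length $\lfloor t/\eps\rfloor$.
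Let $n_\eps$ be the total length.
A random word of length $n$ is $A$-regular with probability at least $\exp(-nc_{N-|A|}-C(1+n/M))$.
Hence the words so formed have total probability at least $e^{-(s+o(1))/\eps}$.
We show that each of them leads to within $\beta$ of $x'$.
Below, the $o(1)$ terms depend on the plan, but not on the word or on $\theta_0$.
The constants do not depend on the plan.

Define a reference sequence $x_k$ by running SGD with this word, but jumping to the starting point of each move when that move begins.
Apply Lemmas \ref{lem:reg} and \ref{lem:flow} up to the first exit from $K'$.
They show that $x_k$ follows each flow within $o(1)$, and the same is clear for steps.
The jumps therefore equal the gaps of the plan up to $o(1)$.

Let $e_k=\|\theta_k-x_k\|$, so that $e_0\le2\zeta$.
We estimate $e_k$ up to and including the first time it exceeds $\beta$.
Count the first $M^2$ iterations of each full flow as part of the preceding excursion.

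\emph{Excursions.}
By Lemma \ref{lem:stab}, one iteration multiplies $e_k$ by at most
\[
1+C\|r_{\cB_k}(\theta_k)\|+C\|r_{\cB_k}(x_k)\|+\eps,
\]
and a jump adds at most its size.
At the end of a full flow, $r(\theta_k)$ and $r(x_k)$ are both $o(1)$, by Lemma \ref{lem:reg}.
Apply Lemma \ref{lem:length} to both sequences.
During the $j$-th excursion, an initial error $e$ then grows to at most
\[
\exp\big(C(t_j+\zeta_j)\big)\,(e+\zeta_j)+o(1).
\]
The first excursion need not start near $Z$, and it has an extra constant factor.

\emph{Full flows.}
On the rest of a full flow, Lemmas \ref{lem:reg} and \ref{lem:flow} show that both sequences stay within $o(1)$ of orbits of the full flow.
For $x_k$, this orbit is the one in the plan.
By \eqref{eq:mono}, the distance between the two orbits does not increase while the plan is in $\ball(\theta^*,\rho_1)$.
Otherwise it grows at exponential rate at most $C$.
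So $e$ grows to at most $\exp(Cu)\,e+o(1)$, where $u$ is the time that this flow spends outside the ball.

Multiplying these bounds and using Lemma \ref{lem:plans}(a) and (c), we get $e_k\le C_s\zeta+o(1)$.
The constant $C_s$ depends neither on the number of moves nor on their duration.
Choose $\zeta$ with $(C_s+2)\zeta<\beta/2$.
Then $e_k$ never exceeds $\beta$, and $\|\theta_{n_\eps}-x'\|\le\beta$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Fix a large integer $m$, and consider the $m$ scales $\delta=4^{-j}$, $m<j\le2m$.
Let $\eps\le4^{-2m}$.

\emph{A plan at each scale.}
We divide time into segments, the first starting at $0$.
For a segment starting at $k_0$, put $A=\{i:|r_i(\theta_{k_0})|\le\delta\}$.
Let $k_1$ be the first $k\ge k_0$ such that
\[
k=n,\qquad\text{or}\quad|r_i(\theta_k)|>2\delta\ \text{ for some }i\in A,\qquad\text{or}\quad\cB_k\not\subset A .
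\]
If $k_1<n$, call $k_1$ a \emph{break} and start the next segment at $k_1+1$.
Let $h_\delta$ be the number of breaks.
Let $A_k$ be the set $A$ of the segment containing $k$.
It is determined by $\cB_0,\dots,\cB_{k-1}$.

Suppose that $\theta_0,\dots,\theta_{n-1}\in K$.
If $k_1>k_0$, replace the iterations $k_0,\dots,k_1-1$ by the $A$-flow of Lemma \ref{lem:flow}.
Replace each break $k$ by the step from $\theta_k$ to $F_{\cB_k}(\theta_k)$.
This gives a plan from $\theta_0$ to $\theta_n$ that lies within $C_T\delta$ of $K$, with
\[
\text{gap}\le C_T\,\delta\,(h_\delta+1),\qquad\text{duration}=\eps(n-h_\delta),\qquad
\text{cost}=\eps\sum_{k<n\text{ not a break}}c_{N-|A_k|}.
\]

\emph{Some scale has a small gap.}
Let $\psi_\delta(u)=\min\{2\delta,\max\{\delta/2,|u|\}\}$.
At a break $k_1$, either $\|r_{\cB_{k_1}}(\theta_{k_1})\|\ge\delta/2$, or some $\psi_\delta(r_i)$ has changed by at least $\delta/2$ since $k_0$.
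Therefore
\[
\frac\delta2\,h_\delta\le\sum_{k<n}\frac\delta2\,\mathbf 1\Big\{\|r_{\cB_k}(\theta_k)\|\ge\frac\delta2\Big\}+\sum_i\sum_{k<n-1}\big|\psi_\delta(r_i(\theta_{k+1}))-\psi_\delta(r_i(\theta_k))\big| .
\]
Sum this over the $m$ scales.
For $u\ge0$ we have $\sum_\delta\frac\delta2\mathbf 1\{u\ge\frac\delta2\}\le\frac43u$.
The intervals $[\delta/2,2\delta]$ have disjoint interiors, so $\sum_\delta|\psi_\delta(u)-\psi_\delta(u')|\le|u-u'|$.
Lemma \ref{lem:length} now gives $\sum_\delta\delta h_\delta\le C_T$, with $C_T$ independent of $m$.

Hence some scale has $\delta h_\delta\le C_T/m$.
Its plan has gap at most $C_T(1/m+4^{-m})$.
Fix $m$ so that this gap, and the distance of the plan from $K$, are at most $\zeta$.
At that scale $h_\delta\le h:=\lceil C_T4^{2m}\rceil$, so the duration is at least $\eps n-1$ for small $\eps$.

\emph{The cost.}
Fix a scale and a deterministic set $S\subset\{0,\dots,n-1\}$.
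In the product
\[
\prod_{k<n,\ k\notin S}\mathbf 1\{\cB_k\subset A_k\}\,\exp\big(c_{N-|A_k|}\big),
\]
read a factor as zero when $|A_k|<B$.
Each factor has conditional mean at most one given the earlier batches, so the product has mean at most one.
If the set of breaks is $S$, the product equals $\exp(\text{cost}/\eps)$.
By Markov's inequality, the probability that the set of breaks is $S$ and the cost exceeds $s$ is at most $e^{-s/\eps}$.
A union bound over the $m$ scales and the at most $(n+1)^h$ sets with $|S|\le h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fund}]
Every small enough closed neighborhood of $\overline D$ lies in $U$ and contains no critical point other than $\theta^*$.

\emph{Exits are rare.}
Let $E$ be a Borel set and $0\le s<V(E)$.
Choose a small $\zeta$ such that every plan from $\theta^*$ to $E$ with gap at most $2\zeta$ costs more than $s$.
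Consider plans in the closed $\zeta$-neighborhood of $\overline D$ with cost at most $s$ and gap at most $\zeta$.
By Lemma \ref{lem:plans}(a) and (c), there is $T$ such that each such plan of duration at least $T-2$ has a full flow that enters $\ball(\theta^*,\zeta)$.

Fix $k\ge1$.
By the Markov property, we may apply Lemma \ref{lem:upper}, with $K=\overline D$, to the last $\min\{k,\lfloor T/\eps\rfloor\}$ iterations before time $k$.
Suppose that $\tau=k$, that $\theta_k\in E$, and that the exceptional event does not occur.
The resulting plan either starts at $\theta^*$ or passes within $\zeta$ of it.
Its part from that point on is a plan from $\theta^*$ to $E$ with cost at most $s$ and gap at most $2\zeta$, which is impossible.
Hence
\begin{equation}\label{eq:rare}
\Pb(\tau=k,\ \theta_\tau\in E)\le\eps^{-C}e^{-s/\eps}\qquad\text{for all }k.
\end{equation}
Take $E=\R^d\setminus D$ and sum over $k$.
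This gives $\Pb(\eps\ln\tau<s)\to0$ for every $s<V_0$, and so both lower bounds in (i).

\emph{Exits occur.}
Let $s>V_0^+$.
Choose a small $\beta$ such that $V(\R^d\setminus D')<s$, where $D':=D^{2\beta}$.
Let $K=\overline{D'}$, and take $\zeta$ from Lemma \ref{lem:lower}.
We claim that from each $x\in\overline D$ there is a plan in $K$ to $\R^d\setminus D'$ with cost at most $s$ and gap at most $\zeta$.

First, repeat a fixed word that covers $[N]$.
If the orbit stays in $D'$, it converges by Assumption \ref{a:rest}, and the limit lies on $Z$ by \eqref{eq:stepsize}.
Stop within $\zeta/3$ of the limit, and follow the full flow from the limit.
If this gradient flow stays in $D'$, it converges to the only critical point $\theta^*$.
Stop within $\zeta/3$ of $\theta^*$, and append a plan from $\theta^*$ to $\R^d\setminus D'$ with cost at most $s$ and gap at most $\zeta/3$.
Ending the construction at the first point outside $D'$ proves the claim.

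Finitely many balls $\ball(x,\zeta)$ cover $\overline D$.
So Lemma \ref{lem:lower} gives
\[
\inf_{\theta_0\in D}\Pb_{\theta_0}(\tau\le C/\eps)\ge e^{-(s+o(1))/\eps}.
\]
By the Markov property, $\E[\tau]\le(C/\eps)\,e^{(s+o(1))/\eps}$.
Together with Markov's inequality, this proves both upper bounds in (i).

For (ii), take $V_0^+<s'<s<V(E)$.
By \eqref{eq:rare},
\[
\Pb(\theta_\tau\in E)\le\Pb(\tau>e^{s'/\eps})+\eps^{-C}e^{(s'-s)/\eps}\to0.
\]
For (iii), we have $V_0(D_a)\le V_0^+(D_a)\le V_0(D_b)$ for $a<b$, and a monotone function has at most countably many jumps.
\end{proof}

\section{Proof of Lemma \ref{lem:small}}\label{app:small}

Let $I$ attain the maximum in $\chi$, and let $A$ be its complement.
The $A$-flow from $\theta^*$ is at distance $t\,\mathrm{CV}(I)+O(t^2)$ from $\theta^*$ at time $t$.
Hence $V_0\le\rho/\chi+C\rho^2$.

Conversely, take a plan from $\theta^*$ to $\R^d\setminus D$ with cost $s$ and gap $\zeta\le1$, and end it at its first point outside $D$.
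We follow the distance $\|\theta-\theta^*\|$ along it.
\begin{itemize}
\item A full flow does not increase the distance, by \eqref{eq:mono}.
\item Any other $A$-flow has speed at most $\|P_A(\theta^*)\theta^*\|+C\rho\le(\chi+C\rho)\,c_{N-|A|}$.
\item The gaps add at most $\zeta$ in total.
\item A step from $x$ multiplies the distance by at most $1+C\|r_\cB(x)\|$, by Lemma \ref{lem:stab} with $x'=\theta^*$.
\end{itemize}
Every excursion starts on $Z$.
By Lemma \ref{lem:plans}(a) and (b), the product of the factors from all steps is at most $e^{C(s+\zeta)}$.
Thus
\[
\rho\le e^{C(s+\zeta)}\big((\chi+C\rho)s+\zeta\big).
\]
Letting $\zeta\to0$ gives $\rho\le e^{CV_0}(\chi+C\rho)V_0$.
Since $V_0=O(\rho)$, it follows that $V_0\ge\rho/\chi-C\rho^2$.
\qed

\section{Proofs of Theorems \ref{thm:main}(ii) and \ref{thm:other}}\label{app:poly}

Write the update as
\[
\theta'=\theta-\eta J(\theta)^\top\operatorname{diag}(w)\,r(\theta)-\eps\theta .
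\]
For SGD, $w=\mathbf 1_\cB/B$.
For Gaussian SGD, $w$ is a Gaussian vector with the same mean and covariance.
Since $B<N$, the vectors $\mathbf 1_\cB$ span $\R^N$, and the support of the Gaussian vector is the whole hyperplane $\sum_iw_i=1$.

Let $G=G(\theta^*)$ and $b=J(\theta^*)\theta^*$.
We have $b\ne0$, because $\theta^*$ is a nonzero vector in the row space of $J(\theta^*)$.
For $\theta\in D$, $\eps\le\rho$ and bounded $w$,
\begin{equation}\label{eq:lin}
r(\theta')=\big(\mathrm{Id}-\eta G\operatorname{diag}(w)\big)r(\theta)-\eps b+O\big(\rho(\|r(\theta)\|+\eps)\big).
\end{equation}
Consider the affine maps $u\mapsto(\mathrm{Id}-\eta G\operatorname{diag}(w))u-ab$, where $a\ge0$ and $w$ is in the support of its law.
We claim that, in the cases of Theorems \ref{thm:main}(ii) and \ref{thm:other}(i), the set of points reachable from $u$ is unbounded whenever $(u,a)\ne(0,0)$.

\emph{Sharp minima.}
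Let $W$ be the subspace of vectors whose images under all products of the linear parts are bounded.
It is invariant under each $G\operatorname{diag}(\mathbf 1_\cB)$, and hence under each $G\operatorname{diag}(\mathbf 1_{\{i\}})$.
If some vector of $W$ has a nonzero $i$-th entry, then $W$ contains the $i$-th column of $G$.
By irreducibility it then contains all the columns, so $W=\R^N$.
This is impossible, because one of the linear parts has the eigenvalue $1-\eta\lambda_B(\theta^*)<-1$.
Hence $W=\{0\}$.

If the reachable set is bounded, the difference of any two of its points lies in $W$.
So it is the single point $u$, and $\frac\eta BG\operatorname{diag}(\mathbf 1_\cB)u=-ab$ for every $\cB$.
Then $\operatorname{diag}(\mathbf 1_\cB)u$ does not depend on $\cB$.
This forces $u=0$, and then $a=0$.

\emph{Gaussian SGD.}
If $u_i\ne0$, moving $w$ in the direction $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$, $j\ne i$, makes the image arbitrarily large.
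If $u=0$ and $a>0$, one iteration makes $u$ nonzero.
This proves the claim in both cases.

\emph{Polynomial exit.}
The set $\{(u,a):a\ge0,\ \max(\|u\|,a)=1\}$ is compact.
By the claim and continuity, there are $n_0$ and $p>0$ such that, from every point of this set, the affine recursion reaches norm greater than $3$ within $n_0$ iterations with probability at least $p$, using uniformly bounded weights $w$.
Now use scaling and \eqref{eq:lin}, with $\rho$ small.
From any $\theta\in D$, with probability at least $p$ and within $n_0$ iterations, the algorithm either exits $D$ or reaches a residual of norm at least $2\max(\|r(\theta)\|,\eps)$.

The residual is bounded on $D$, so $C\ln(1/\eps)$ consecutive successes force an exit.
They have probability at least $\eps^{C}$, uniformly in the starting point.
The Markov property gives $\E[\tau]\le\eps^{-C}$ with a larger $C$.
This proves Theorems \ref{thm:main}(ii) and \ref{thm:other}(i).

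\emph{Reshuffled SGD.}
Any $2N$ consecutive batches contain a whole epoch, so the word is $[N]$-regular.
By Lemma \ref{lem:reg}, $\|r(\theta_k)\|\le C\eps^{1/3}$ for $k<\tau$.
Apply Lemma \ref{lem:flow} to successive blocks of $\lfloor1/\eps\rfloor$ iterations.
Let $d_j$ be the distance from $\theta^*$ at the start of block $j$.
By \eqref{eq:mono}, the distance is at most $d_j+C\eps^{1/3}$ during the block, and $d_{j+1}\le e^{-\kappa/2}d_j+C\eps^{1/3}$.
Since $d_0=0$, the distance remains $O(\eps^{1/3})$ up to and including time $\tau$.
Hence $\tau=\infty$ for small $\eps$.
\qed

\end{document}
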